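# Two Latent Instruments Can Replace Unconfoundedness in Causal Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal latent factor methods assume that treatment is unrelated to the idiosyncratic noise in the outcomes. This article replaces that assumption with two latent instruments: unit-level dimensions that move treatment probabilities but not mean potential outcomes. The analyst neither observes them nor knows which latent directions they are. Suppose that mean potential outcomes have low rank, first stages are nondegenerate, the outcome factors are strong conditionally on the assignment loadings, and selection on idiosyncratic gains is absent or follows a known finite basis. Then every outcome's average treatment effect is identified, whatever the selection on outcome levels. One latent instrument is not enough. With $N$ units, $M\gg\sqrt N$ outcomes, low-rank propensities, and noise that is independent across units and small groups of outcomes, a new estimator is root-$N$ normal. It is first-order equivalent to an instrumental variables estimator that observes the factors and propensities. In a smooth nonparametric Roy model, analogous conditions give consistent estimates of marginal treatment effects.

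## 1. Introduction

Abadie, Agarwal, Dwivedi and Shah (2024), henceforth AADS, estimate average treatment effects when each unit has many treatments and many outcomes. Their estimator removes confounders that are shared across outcomes. All other confounding is excluded by assumption: the noise in each assignment is independent of the noise in the corresponding potential outcomes. This condition is known as latent unconfoundedness.

The condition can fail in ordinary ways. A retailer may discount a camera for a customer because she has just been reading about cameras. Her interest affects one treatment and one outcome, so her purchases of other products do not reveal it. Recovering her latent factors exactly would leave this bias in place.

This article shows that the same data can remove it. AADS use latent structure in the assignments to construct propensity weights. I use that structure as a source of instruments. Some latent traits, such as a customer's position in the retailer's campaign schedule, may shift many treatments without shifting demand. The difficulty is to distinguish these traits from confounders. Neither is observed, they may be correlated, and both predict treatments and realized outcomes.

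Having many outcomes resolves the ambiguity. A causal effect makes an outcome's mean depend on that outcome's propensity score. To explain this dependence as confounding, a rival model must tilt the space of outcome factors toward the score. With one latent instrument, all scores leave that space in the same direction, and one tilt can serve every outcome. With two, the scores leave it in different directions, and no common tilt works unless the outcome loadings are tied to the assignment loadings.

There are three main results.

1. **Identification.** Take a low-rank outcome model with nondegenerate first stages, conditionally strong factors, and a known finite basis for selection on gains. Two latent instruments identify all average treatment effects (Theorem 1). The conclusion fails with one instrument, and it fails without conditional factor strength (Proposition 1).
2. **Inference.** In this model, with noise independent across units and small groups of outcomes, a cross-fitted estimator matches an infeasible instrumental variables (IV) estimator to first order (Theorem 3 and Corollary 1). For low-rank propensities it needs $\sqrt N/M\to0$, the growth condition of AADS. If there is no selection on gains and $N=O(M)$, a continuous propensity function suffices, given a slowly vanishing tuning parameter and a target outcome that is not isolated.
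3. **Nonparametric effects.** Linearity and the finite basis are unnecessary for marginal treatment effects. In a smooth generalized Roy model with known confounder dimension, two latent instruments and analogous rank conditions give mean-square consistency (Theorem 4).

Exogeneity of the idiosyncratic noise is maintained in causal matrix completion (Athey et al., 2021; Bai and Ng, 2021; Agarwal et al., 2023), in its nonparametric counterpart (Deaner, Hsiang and Zeleneev, 2026), and in inference with weak factors (Armstrong, Weidner and Zeleneev, 2022). Chernozhukov et al. (2019) estimate low-rank slopes from the idiosyncratic part of the regressor, which is the part that is endogenous here. Factor models with endogenous regressors have been estimated with observed instruments (Moon, Shum and Weidner, 2018; Juodis and Sarafidis, 2022). Pan et al. (2024) identify marginal treatment effects without instruments, using observed covariates and functional form.

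The closest idea is that of Bai and Ng (2010), who instrument endogenous regressors by their common components. Their slope is homogeneous, and they assume that the factors are valid instruments. Here the effects vary over units and outcomes, and an unknown part of the latent space is confounded. Kang et al. (2016) and Guo et al. (2018) find the valid instruments in a list of observed candidates by majority and plurality rules. The two conditions in Theorem 4 resemble those rules, although no list of candidates is available here. I know of no earlier result that gives the two-instrument threshold or the accompanying inference.

The present model and that of AADS are not nested. They need no instruments, and they allow more general weak dependence across outcomes.

**Terminology and notation.** Limits are taken along a sequence with $N,M\to\infty$, and $\rho_0=N^{-1/2}+M^{-1/2}$. The Euclidean or Frobenius norm is $|\cdot|$. For an array indexed by units, outcomes or cells, $\|\cdot\|$ is the root mean square of the norms of its entries, $\langle\cdot,\cdot\rangle$ is the associated inner product, and $\|\cdot\|_{\max}$ is the largest norm of an entry. The root mean square over column $j$ is $\|\cdot\|_j$. For an $N\times M$ matrix, $\|\cdot\|_{\rm op}$ is the largest singular value divided by $\sqrt{NM}$. The symbols $\odot$ and $\otimes$ denote entrywise and Kronecker products. Positive constants $c,C$ may depend on the sequence of models, but not on $N$ or $M$.

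## 2. Setup

For units $i\le N$ and outcomes $l\le M$, the analyst observes a treatment $a_{il}\in\{0,1\}$ and the outcome $y_{il}=y_{il}^{(a_{il})}$. These form the matrices $A$ and $Y$. There are no other data.

### 2.1. Factors and selection

As in AADS, write
$$y_{il}^{(a)}=\theta_{il}^{(a)}+\varepsilon_{il}^{(a)},\qquad a_{il}=p_{il}+\eta_{il},$$
where the matrices $\Theta^{(0)},\Theta^{(1)},P$ are fixed and the noise has mean zero. The variable $\eta_{il}$ may depend on $(\varepsilon^{(0)}_{il},\varepsilon^{(1)}_{il})$.

Let $\phi=(\phi_0,\dots,\phi_k)^\top$ be known, linearly independent, real-analytic functions on $(0,1)$, with $\phi_0(t)=1$ and $\phi_1(t)=t$. Write $\dot\phi$ for the derivative. Each unit has factors $u_i\in\mathbb R^r$, and each outcome has loadings $V_l=(v_{l,0},\dots,v_{l,k})\in\mathbb R^{r\times(k+1)}$, such that
$$\theta^{(0)}_{il}=u_i^\top v_{l,0},\qquad \theta^{(1)}_{il}-\theta^{(0)}_{il}=u_i^\top v_{l,1},\qquad \operatorname{Cov}(\varepsilon^{(1)}_{il}-\varepsilon^{(0)}_{il},a_{il})=\sum_{h=2}^k\phi_h(p_{il})\,u_i^\top v_{l,h}.\tag{1}$$
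Selection on levels, $\operatorname{Cov}(\varepsilon^{(0)}_{il},a_{il})$, is unrestricted and may differ in every cell.

The case $k=1$ means that there is no selection on idiosyncratic gains. It includes latent unconfoundedness. Taking $\phi_2$ to be the normal density evaluated at the normal quantile, with a constant among the factors, covers Gaussian selection (Heckman, 1979). Taking $\phi_h(t)=t^h-t$ for $h\ge2$ covers polynomial marginal treatment effects (Brinch, Mogstad and Wiswall, 2017).

Model (1) implies
$$m_{il}:=\mathbb E[y_{il}]=u_i^\top V_l\,\phi(p_{il})=u_i^\top w_{il}=z_{il}^\top\operatorname{vec}V_l,\tag{2}$$
where $w_{il}=V_l\phi(p_{il})$ and $z_{il}=\phi(p_{il})\otimes u_i$.

### 2.2. Target parameter

Fix an outcome $j$. With $\bar u=N^{-1}\sum_iu_i$, the estimand of AADS is
$$\mathrm{ATE}_j=\frac1N\sum_i\big(\theta_{ij}^{(1)}-\theta_{ij}^{(0)}\big)=\bar u^\top v_{j,1}.$$
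Double robustness does not protect against cell-level selection. When $k=1$, the doubly robust estimator evaluated at the true $(\Theta^{(0)},\Theta^{(1)},P)$ has bias
$$\frac1N\sum_i\frac{\operatorname{Cov}(\varepsilon^{(0)}_{ij},a_{ij})}{p_{ij}(1-p_{ij})}.$$

## 3. Estimation

The outcomes are divided into known groups, which may be singletons, and noise may be dependent within a group. Give each unit–group pair an independent label, uniform on $\{1,2,3\}$. Let $S^{(f)}_{il}$ equal $3$ if cell $(i,l)$ has label $f$, and $0$ otherwise. The procedure uses the rank $r$, bounds $B$ and $\lambda$, and a tuning parameter $\rho$.

### 3.1. Building blocks

**Step 1: propensities.** From the assignments in fold 1, compute an estimate $\hat P$ with entries in $[\lambda,1-\lambda]$. Any matrix completion algorithm may be used. Put
$$\psi_{il}=\phi(\hat p_{il})+\dot\phi(\hat p_{il})(a_{il}-\hat p_{il}).$$
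When $k=1$, this is $(1,a_{il})^\top$.

**Step 2: factors.** Let $(\hat u,\hat V)$ minimize
$$\Big\|\big(S^{(2)}_{il}(y_{il}-u_i'^\top V_l'\psi_{il})\big)_{i,l}\Big\|_{\rm op}\quad\text{subject to } |u_i'|\le B,\ |V_l'|\le B.\tag{3}$$
The choice of norm matters. Least squares would use the correlation between $\eta_{il}$ and the outcome noise to improve the fit. The operator norm of idiosyncratic noise is $O_p(\rho_0)$ whatever that correlation is. Franguridi and Moon (2022) study operator-norm minimization for other estimation problems.

**Step 3: target loading.** Put $\hat z_{il}=\phi(\hat p_{il})\otimes\hat u_i$. Replace $\hat V_j$ by the solution of the linear equations
$$\sum_iS^{(2)}_{ij}\hat z_{ij}\,(y_{ij}-\hat u_i^\top\hat V_j\psi_{ij})=0.$$
Then put $\hat w_{il}=\hat V_l\phi(\hat p_{il})$ and $\hat e_{il}=y_{il}-\hat u_i^\top\hat V_l\psi_{il}$.

### 3.2. Latent instrumental variables (LIV) estimator

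Errors in $\hat u$ have a first-order effect on an IV regression in column $j$. The next two steps cancel that effect with residuals from the whole matrix. They adapt the residual balancing of Athey, Imbens and Wager (2018).

**Step 4: weights.** Write $S=S^{(3)}$ and $\iota=(0,1,0,\dots,0)^\top$, and let $\bar{\hat u}$ be the mean of the $\hat u_i$. Define
$$\hat\omega_i=\hat z_{ij}^\top\Big(\frac1N\sum_{i'}S_{i'j}\hat z_{i'j}\hat z_{i'j}^\top\Big)^{-1}(\iota\otimes\bar{\hat u}),\qquad \hat s_i=\hat v_{j,1}-S_{ij}\hat\omega_i\hat w_{ij}.$$
For an $N\times M$ matrix $\Omega$, define the imbalances
$$I^{\rm row}_i(\Omega)=\hat s_i-\frac1M\sum_lS_{il}\Omega_{il}\hat w_{il},\qquad I^{\rm col}_l(\Omega)=\frac1N\sum_iS_{il}\Omega_{il}\hat z_{il}.$$
Let $\hat\Omega$ minimize the convex function $\|I^{\rm row}(\Omega)\|+\|I^{\rm col}(\Omega)\|+\rho\|\Omega\|_{\max}$.

**Step 5: correction.** Compute
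$$\bar{\hat u}^\top\hat v_{j,1}+\frac1N\sum_iS_{ij}\hat\omega_i\hat e_{ij}+\frac1{NM}\sum_{i,l}S_{il}\hat\Omega_{il}\hat e_{il}.\tag{4}$$

The estimator $\widehat{\mathrm{ATE}}_j$ averages (4) over the three cyclic rotations of the folds. The variance estimator $\hat\sigma_j^2$ averages $N^{-1}\sum_iS_{ij}\hat\omega_i^2\hat e_{ij}^2$ in the same way. Pseudoinverses are used for singular systems.

## 4. Main Results

### 4.1. Assumptions

**Assumption 1 (Noise).** The groups have bounded size. The noise vectors $(\varepsilon^{(0)}_{il},\varepsilon^{(1)}_{il},\eta_{il})$, collected by unit–group pair, are independent across pairs. The $\varepsilon^{(a)}_{il}$ have uniformly bounded sub-Gaussian norms.

**Assumption 2 (Latent factors).**

(a) Model (1) holds with fixed $r$ and $k$, and $|u_i|,|V_l|\le B$.

(b) $p_{il}=p(x_i,b_l)$, where $p:\mathcal X\times\mathcal B\to[\lambda,1-\lambda]$ is continuous, $\mathcal X$ and $\mathcal B$ are compact metric spaces, and $0<\lambda<1/2$.

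(c) The empirical distributions of $(x_i,u_i)$ and of $(b_l,V_l)$ converge weakly.

The function $p$ and the two spaces are unknown. Part (c) holds almost surely when units and outcomes are sampled at random. Below, $(x,u)$ and $(b,V)$ are independent draws from the two limits, and $p_b=p(x,b)$.

**Assumption 3 (Nondegenerate first stages).** For each fixed $b\in\mathcal B$, the vector $\phi(p_b)\otimes u$ has a nonsingular second moment matrix.

This is the usual IV rank condition for an analyst who observes $u_i$ and $p_{il}$. It holds if $\mathbb E[uu^\top]$ is nonsingular and each $p_b$ has a conditional density given $u$.

**Assumption 4 (Conditionally strong factors).** For almost every $b$, the matrix $\mathbb E[V\phi(t)\phi(t)^\top V^\top\mid b]$ is nonsingular for all $t\in[\lambda,1-\lambda]$.

Thus the outcome factors remain strong among outcomes that have the same assignment loading. It is enough that $\operatorname{Var}(v_0\mid b,v_1,\dots,v_k)$ be nonsingular, so zero and constant effects are allowed. The loadings $V$ and $b$ may be correlated.

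**Assumption 5 (Two latent instruments).** Let $b,b'$ be independent draws. For a set of pairs $(b,b')$ of positive probability, the conditional distribution of $(p_b,p_{b'})$ given $u$ almost surely has a Lebesgue density.

For example, let $p_b=\Phi(b_1^\top u+b_2^\top\zeta)$, with $\Phi$ the normal distribution function. Assumption 5 holds if $\zeta\in\mathbb R^2$ has a conditional density given $u$ and $b_2$ is not confined to a line through the origin. Independence of $\zeta$ and $u$ is not required.

The conditions of AADS already point toward such variation. Their Assumption 7 requires the entrywise products of assignment factors and control-outcome factors to be linearly independent. Two shared directions $f,g$ would violate this, because $f\odot g=g\odot f$. Under their conditions, therefore, the two factor spaces share at most one direction.

### 4.2. Identification

**Theorem 1 (Identification).** *Suppose Assumptions 2–5 hold. Let $u_i'\in\mathbb R^{r'}$ and $V_l'$ be other uniformly bounded factors with $u_i'^\top V_l'\phi(p_{il})=m_{il}$ in every cell. Suppose that either $r'\le r$, or the empirical distribution of $(b_l,V_l')$ has a limit satisfying Assumption 4. Then the effects implied by the two models satisfy*
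$$\max_{l\le M}|\mathrm{ATE}_l'-\mathrm{ATE}_l|\to0.$$

The second alternative allows any fixed rank. A rival model with conditionally strong factors cannot change the effects by declaring the instruments to be additional confounders.

**Proposition 1 (Sharpness).** *In each of the following cases, there are two sequences of models with binary outcomes and $k=1$ that generate the same distribution of $(A,Y)$, although their values of $\mathrm{ATE}_l$ differ by more than $0.009$ for every $l$.*

*(a) Both have $r=2$ and satisfy Assumptions 1–4, and every single $p_b$ has a conditional density given $u$.*

*(b) Both have $r=3$ and satisfy Assumptions 1–3 and 5.*

In case (a), an analyst who observed the confounders could use IV. With latent confounders, no estimator is consistent in both models. Appendix B proves Theorem 1 and Proposition 1.

### 4.3. Error bound for the potential outcome matrices

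Let $\hat\Theta^{(0)}$ and $\hat\Theta^{(1)}$ be obtained by inserting the minimizer of (3) into (1).

**Theorem 2 (Matrix recovery under endogenous assignment).** *Suppose Assumptions 1–5 hold, and put $\epsilon=\rho_0+\mathbf 1\{k\ge2\}\|\hat P-P\|$. For all large $N$ and $M$, with probability at least $1-Ce^{-(N+M)}$,*
$$\|\hat\Theta^{(0)}-\Theta^{(0)}\|+\|\hat\Theta^{(1)}-\Theta^{(1)}\|\le C\epsilon.$$
*On the same event, the minimum of (3) is at most $C\epsilon$ at rank $r$, and at least $c-C\epsilon$ at every smaller rank.*

Appendix C gives the proof. For $k=1$, the rate is the usual one for a fully observed low-rank matrix with independent noise. The last statement permits estimation of $r$. If $\epsilon=O_p(\rho)$ and $\rho\to0$, the smallest rank at which the minimum is below $\sqrt\rho$ equals $r$ with probability tending to one.

### 4.4. Asymptotic guarantees

Define $H_l=N^{-1}\sum_iz_{il}z_{il}^\top$ and
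$$\omega_i=z_{ij}^\top H_j^{-1}(\iota\otimes\bar u),\qquad e_{il}=y_{il}-m_{il}-u_i^\top V_l\dot\phi(p_{il})\eta_{il}.$$
Let $\bar\rho=\rho_0$ if $k=1$, and $\bar\rho=\rho$ if $k\ge2$.

**Theorem 3 (Asymptotic normality for LIV).** *Suppose Assumptions 1–5 hold, together with*

*(C1) $\|\hat P-P\|+\|\hat P-P\|_j=O_p(\rho)$ in each rotation, where $\rho_0\le\rho\to0$.*

*Then*
$$\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j=\frac1N\sum_i\omega_ie_{ij}+O_p(\rho\bar\rho).\tag{5}$$
*Suppose also that*

*(C2) $\rho\bar\rho=o(N^{-1/2})$, and*

*(C3) $\sigma_j^2=N^{-1}\sum_i\omega_i^2\operatorname{Var}(e_{ij})$ is bounded away from zero.*

*Then $\hat\sigma_j^2-\sigma_j^2\to0$ in probability, and*
$$\sqrt N\,\big(\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j\big)/\hat\sigma_j\ \xrightarrow{d}\ \mathcal N(0,1).$$

Appendix D gives the proof. The leading term in (5) is that of the infeasible estimator which runs Step 3 on the full column with the true $u_i$ and $p_{ij}$. For $k=1$, that estimator regresses $y_{ij}$ on $(u_i,a_{ij}u_i)$ with instruments $(u_i,p_{ij}u_i)$. Learning which latent directions are confounders thus has no first-order cost.

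### 4.5. Application to the nonparametric Roy model

This subsection replaces Assumptions 2–5. Let $\mathcal C$ denote the continuously differentiable functions, on the relevant Euclidean space, whose values, gradients, and gradient Lipschitz constants are bounded by $B$. This class is compact under locally uniform convergence of functions and gradients.

**Assumption 6 (Roy model).** Unit $i$ has a latent type $L_i=(u_i,\zeta_i)\in[-1,1]^d\times[-1,1]^q$. Treatment is $a_{il}=\mathbf 1\{\xi_{il}\le p_{il}\}$, where $\xi_{il}$ is uniform on $[0,1]$ and $p_{il}=p_l(L_i)\in[\lambda,1-\lambda]$. Mean potential outcomes are uniformly bounded, and
$$\mathbb E\big[y^{(0)}_{il}+(y^{(1)}_{il}-y^{(0)}_{il})\mathbf 1\{\xi_{il}\le t\}\big]=F_l(u_i,t),\qquad t\in[\lambda,1-\lambda].$$
The unknown functions $p_l$ and $F_l$ belong to $\mathcal C$. The empirical distributions of $L_i$ and $(p_l,F_l)$ converge weakly, the first to a distribution with a density.

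The exclusion restriction is that $\zeta_i$ does not enter $F_l$. The marginal treatment effect of Heckman and Vytlacil (2005) is $\mathrm{MTE}_{il}=\partial_tF_l(u_i,p_{il})$, the expected gain at the margin of treatment.

For a fixed type $L=(u,\zeta)$ and a limit draw $(p,F)$, put $g=\nabla p(L)$. Let $g_\zeta$ be its last $q$ coordinates, and let $w=\nabla_uF(u,t)$ evaluated at $t=p(L)$.

**Theorem 4 (Nonparametric marginal treatment effects).** *Suppose Assumptions 1 and 6 hold and $\|\hat P-P\|=o_p(1)$. For almost every $L$, suppose that $\mathbb P(g_\zeta^\top h=0)=0$ for every nonzero $h\in\mathbb R^q$, and that one of the following holds:*

*(i) $q\ge2$, and $\mathbb E[ww^\top\mid g]$ is almost surely nonsingular;*

*(ii) $q>d$.*

*Let $(\hat u,\hat F)$ minimize $\sum_{i,l}\{y_{il}-F_l'(u_i',\hat p_{il})\}^2$ over $u_i'\in[-1,1]^d$ and $F_l'\in\mathcal C$. Then*
$$\frac1{NM}\sum_{i,l}\big\{\partial_t\hat F_l(\hat u_i,\hat p_{il})-\mathrm{MTE}_{il}\big\}^2\ \xrightarrow{p}\ 0.$$

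Appendix E gives the proof. Condition (i) is the analogue of Assumptions 4 and 5. Under condition (ii), instruments form a majority of the latent dimensions, and no rank condition on the outcomes is needed. The examples in Proposition 1 are Roy models with $d=q=1$ and $d=q=2$. They show that (i) cannot allow $q=1$ and that (ii) cannot allow $q=d$.

## 5. Matrix Completion for the Assignments

A truncated singular value decomposition suffices for Step 1. Put $\tilde A=S^{(1)}\odot A$, and let $\tilde A_-$ be this matrix with the columns in the group of $j$ set to zero. Let $\Pi$ project onto the $K$ leading left singular vectors of $\tilde A_-$. Obtain $\hat P$ by clipping the entries of $\Pi\tilde A$ to $[\lambda,1-\lambda]$.

**Proposition 2 (Guarantees for the propensity estimate).** *Suppose Assumptions 1, 2(b) and 2(c) hold.*

*(a) If $p(x,b)=x^\top b$ on compact subsets of $\mathbb R^K$ and $\mathbb E[bb^\top]$ is nonsingular, then (C1) holds with $\rho=\rho_0$.*

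*(b) If $K\to\infty$ and $K\rho_0^2\to0$, then $\|\hat P-P\|=o_p(1)$. If also $b_j$ is a fixed point in the support of $b$, then (C1) holds whenever $\rho\to0$ sufficiently slowly.*

The argument is standard and appears in Appendix F. The first claim in (b) supplies the estimate needed in Theorem 4. Substituting the two rates into (C2) gives the following result.

**Corollary 1 (Feasible root-$N$ inference).** *Under Assumptions 1–5 and (C3), the normal limit in Theorem 3 holds in each of these cases:*

*(a) the conditions of Proposition 2(a) hold, $\rho=\rho_0$, and $\sqrt N/M\to0$;*

*(b) all the conditions of Proposition 2(b) hold, $k=1$, and $N=O(M)$.*

## 6. Conclusion

Latent structure in the assignments can address confounding that leaves no trace in other outcomes. Under the rank conditions above, two latent instruments identify the effects and support root-$N$ inference. One latent instrument does not suffice in general.

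Three limitations remain. The factor-fitting programs are nonconvex, and the guarantees concern their global minimizers. The constants come from compactness arguments and are not uniform as the instruments weaken. Finally, Theorem 4 gives consistency without a rate.

# Appendices

## A. Supporting Results

Several proofs use the following passage to the limit. Attach any uniformly bounded vectors to the units and to the outcomes. Along a subsequence, both joint empirical distributions converge. Averages of continuous functions over cells then converge to expectations under independent draws from the two limits.

**Lemma 1 (Uniqueness in the limit).** *Suppose Assumptions 2–5 hold. Let $(x,u,u')$ and $(b,V,V')$ be independent extensions of the limit draws.*

*(a) Suppose $u'^\top V'\phi(p_b)=u^\top V\phi(p_b)$ almost surely. If $u'\in\mathbb R^r$, or if $(b,V')$ satisfies Assumption 4, then $u'=Qu$ and $V=Q^\top V'$ almost surely, for a constant matrix $Q$.*

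*(b) Suppose $u'^\top V\phi(p_b)+u^\top V'\phi(p_b)=0$ almost surely and $\mathbb E[u'u^\top]=0$. Then $u'=0$ and $V'=0$ almost surely.*

*Proof.* Let $\mathbb F$ be the field of ratios of real-analytic functions on $(0,1)$. A nonzero element has countably many zeros and poles. Identities in $\mathbb F$ can therefore be evaluated almost surely at any atomless random variable.

*Fact 1.* Let $(x,f,f')$ and $(b,W,W')$ be independent, with $f^\top W\phi(p_b)=f'^\top W'\phi(p_b)$ almost surely. Suppose $(b,W)$ satisfies Assumption 4. Then, for almost every $b$ at which $p_b$ is atomless, $f=\Lambda_b(p_b)f'$ almost surely for some matrix $\Lambda_b$ over $\mathbb F$.

Indeed, by Fubini's theorem, for almost every $b$ the conditional law of $(W,W')$ is concentrated on values for which the identity holds almost surely in $(x,f,f')$. By Assumption 4, we can choose $\dim f$ such values whose vectors $W\phi(1/2)$ are linearly independent. Stack the corresponding identities. The square matrix multiplying $f$ is analytic in $p_b$ and nonsingular at $1/2$, so it is invertible over $\mathbb F$.

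*Fact 2.* Let $(b,b')$ have the property in Assumption 5. If matrices $\Lambda,\tilde\Lambda$ over $\mathbb F$ satisfy $\Lambda(p_b)u=\tilde\Lambda(p_{b'})u$ almost surely, then both equal the same constant matrix.

To see this, clear denominators in $\Lambda(t)-\tilde\Lambda(t')$ to obtain an analytic matrix $Z(t,t')$. For almost every $u$, the function $Z(\cdot,\cdot)u$ vanishes on a set of positive Lebesgue measure, and hence identically. These values of $u$ span $\mathbb R^r$ by Assumption 3. Thus $Z=0$, which proves the fact.

In each case of the lemma, choose a pair from Assumption 5 whose members both avoid the null set in Fact 1. We claim that
$$u'=\Lambda_b(p_b)u=\Lambda_{b'}(p_{b'})u\tag{6}$$
for matrices over $\mathbb F$. In (b), and in the second case of (a), this is Fact 1 with $f=u'$.

In the first case of (a), Fact 1 gives $u=\Gamma_b(p_b)u'$ with $\Gamma_b$ square. If $\Gamma_b$ were singular over $\mathbb F$, a nonzero row $\gamma$ would satisfy $\gamma\Gamma_b=0$. Then $\gamma(p_b)u=0$, contradicting Fact 2 with $\tilde\Lambda=0$. Inverting $\Gamma_b$, and likewise $\Gamma_{b'}$, gives (6).

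Fact 2 now yields $u'=Qu$. In (a), it follows that $u^\top(V-Q^\top V')\phi(p_b)=0$. Conditioning on $(b,V,V')$ and using Assumption 3 gives $V=Q^\top V'$. In (b), orthogonality gives $Q=0$, and the same argument gives $V'=0$. ∎

Assumptions 2–5 remain in force in this appendix, and $N,M$ are large. Put $G_i=M^{-1}\sum_lw_{il}w_{il}^\top$. The matrices $G_i$ and $H_l$ are equicontinuous functions of $x_i$ and $b_l$, respectively, so these functions converge uniformly. Their limits are continuous and positive definite by Assumptions 4 and 3. By compactness,
$$G_i\succeq cI,\qquad H_l\succeq cI\qquad\text{for all } i,l.\tag{7}$$
It follows that $N^{-1}\sum_iu_iu_i^\top\succeq cI$ and $M^{-1}\sum_lV_lV_l^\top\succeq cI$.

For a perturbation $\delta=(\delta u,\delta V)$, put $\|\delta\|^2=\|\delta u\|^2+\|\delta V\|^2$ and
$$(J\delta)_{il}=w_{il}^\top\delta u_i+z_{il}^\top\operatorname{vec}\delta V_l.$$
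Let $\mathcal D=\{\delta:\sum_i\delta u_iu_i^\top=0\}$. Averaging over rows and columns gives
$$\begin{aligned}
G_i\,\delta u_i&=\frac1M\sum_lw_{il}(J\delta)_{il}-\frac1M\sum_lw_{il}z_{il}^\top\operatorname{vec}\delta V_l,\\
H_l\operatorname{vec}\delta V_l&=\frac1N\sum_iz_{il}(J\delta)_{il}-\frac1N\sum_iz_{il}w_{il}^\top\delta u_i.
\end{aligned}\tag{8}$$
The last term in each line is at most $C\|\delta\|$, uniformly in $i$ and $l$.

For a candidate $(u',V')$ feasible in (3), define the row vector $D_{il}=u_i'^\top V_l'-u_i^\top V_l$ and the scalar $R_{il}=D_{il}\phi(p_{il})$.

**Lemma 2 (Stability).**

*(a) $\|J\delta\|\ge c\|\delta\|$ for all $\delta\in\mathcal D$.*

*(b) If $\|D\|$ is below a sufficiently small constant, there is a matrix $Q$ with $|Q|,|Q^{-1}|\le C$ such that $\delta=(Q^{-\top}u'-u,\ QV'-V)$ belongs to $\mathcal D$ and $\|\delta\|\le C\|D\|$.*

*(c) Every feasible candidate satisfies $\|D\|\le C\|R\|_{\rm op}$.*

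*Proof.* (a) Otherwise, along a subsequence there are $\delta\in\mathcal D$ with $\|\delta\|=1$ and $\|J\delta\|\to0$. The first terms on the right of (8) have root mean square at most $C\|J\delta\|$. By (7), there are therefore uniformly bounded arrays $\delta^\circ$ with $\|\delta-\delta^\circ\|\to0$. Pass to the limit with $\delta^\circ$ attached. The limiting $(u',V')$ satisfies the hypotheses of Lemma 1(b) and has $\mathbb E|u'|^2+\mathbb E|V'|^2=1$. This is a contradiction.

(b) Stack the factors in $N\times r$ matrices $U,U'$ and the loadings in $r\times M(k+1)$ matrices $\mathbf V,\mathbf V'$. Write $U'=UQ+U_\perp$ with $U^\top U_\perp=0$. Then $|Q|\le C$ and
$$NM\|D\|^2=|U(Q\mathbf V'-\mathbf V)|^2+|U_\perp\mathbf V'|^2.$$
The first term gives $|Q\mathbf V'-\mathbf V|\le C\sqrt M\|D\|$. For small $\|D\|$, the $r$-th singular value of $Q\mathbf V'/\sqrt M$ is therefore bounded below. Since $Q$ and $\mathbf V'/\sqrt M$ are bounded, the same holds for each of them. The second term then gives $|U_\perp|\le C\sqrt N\|D\|$. Finally, $U'Q^{-1}-U=U_\perp Q^{-1}$ is orthogonal to $U$.

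(c) For small $\|D\|$, take $\delta$ from (b). Then $\|R-J\delta\|\le C\|\delta\|^2$ and $\|D\|\le C\|\delta\|$. Part (a) gives $\|R\|\ge c\|D\|$ whenever $\|D\|\le c_0$, for some $c_0>0$.

If $\|D\|>c_0$, then $\|R\|$ is bounded away from zero, since otherwise passage to the limit would contradict Lemma 1(a). As $D$ is bounded, $\|R\|\ge c\|D\|$ for every candidate.

It remains to change the norm. Given $\kappa>0$, partition $\mathcal X$ into finitely many sets, say $K_\kappa$, on each of which every $p(\cdot,b)$ varies by at most $\kappa$. Replace $x_i$ by a representative of its set. This changes $R$ by at most $C\kappa\|D\|$ and produces a matrix of rank at most $2rK_\kappa$. The Eckart–Young theorem gives
$$\|R\|^2\le2rK_\kappa\|R\|_{\rm op}^2+C\kappa^2\|D\|^2.$$
A small fixed $\kappa$ completes the proof. ∎

**Lemma 3 (Bounded balancing weights).** *If $s_i\in\mathbb R^r$ satisfy $\sum_iu_is_i^\top=0$, there is a matrix $\Omega$ with $\|\Omega\|_{\max}\le C\|s\|_{\max}$ such that, for all $i$ and $l$,*
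$$\frac1M\sum_{l'}\Omega_{il'}w_{il'}=s_i,\qquad\frac1N\sum_{i'}\Omega_{i'l}z_{i'l}=0.$$

*Proof.* By Lemma 2(a), there is $\gamma\in\mathcal D$ with $\|\gamma\|\le C\|s\|$ and
$$\langle J\gamma,J\delta\rangle=\langle s,\delta u\rangle\qquad\text{for all }\delta\in\mathcal D.$$
Both sides vanish for perturbations of the form $(Qu_i,-Q^\top V_l)$. Every perturbation is the sum of one of these and an element of $\mathcal D$, so the identity holds for all $\delta$. It is equivalent to the required equations for $\Omega=J\gamma$. Apply (8) to $\gamma$. The first terms on the right are $s_i$ and $0$, so (7) bounds every entry of $\gamma$, and hence of $\Omega$, by $C\|s\|_{\max}$. ∎

I also use Theorem 4.4.5 of Vershynin (2018). For an $N\times M$ matrix with independent, centered entries of bounded sub-Gaussian norm, the largest singular value is at most $C(\sqrt N+\sqrt M+t)$ with probability at least $1-2e^{-t^2}$. If independence holds only across unit–group pairs, split the columns into boundedly many sets, each with at most one column per group. Such a matrix $Z$ then satisfies
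$$\mathbb P(\|Z\|_{\rm op}>C\rho_0)\le Ce^{-(N+M)}.\tag{9}$$

## B. Proofs of Theorem 1 and Proposition 1

### B.1. Proof of Theorem 1: Identification

If $r'<r$, pad the rival factors with zeros. By Lemma 1(a), every subsequence has a further subsequence along which $\|u'-Qu\|\to0$ for a fixed $Q$. Equality of the means gives
$$z_{il}^\top\operatorname{vec}(V_l-Q^\top V_l')=(u_i'-Qu_i)^\top V_l'\phi(p_{il}).$$
By (7), $\max_l|V_l-Q^\top V_l'|\le C\|u'-Qu\|\to0$. Hence
$$\mathrm{ATE}'_l-\mathrm{ATE}_l=(\bar u'-Q\bar u)^\top v'_{l,1}+\bar u^\top(Q^\top v'_{l,1}-v_{l,1})\to0$$
uniformly in $l$. ∎

### B.2. Proof of Proposition 1: Sharpness

Take $p_{il}\in[0.1,0.6]$, $\theta_{il}\in[0.2,0.6]$ and $\tau_l\in[0,0.03]$. Independently across cells, draw a uniform $\xi_{il}$, set $a_{il}=\mathbf 1\{\xi_{il}\le p_{il}\}$, and draw binary potential outcomes with
$$\mathbb P(y^{(a)}_{il}=1\mid\xi_{il})=\theta_{il}-\tau_lp_{il}+\tau_la+\tau_l(2\xi_{il}-1).$$
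These probabilities lie in $(0,1)$. The conditional mean of $2\xi_{il}-1$ given $a_{il}$ is $p_{il}-a_{il}$. Hence $\mathbb P(y_{il}=1\mid a_{il})=\theta_{il}$, and the law of $(A,Y)$ does not depend on $\tau$.

The mean control outcome is $\theta_{il}-\tau_lp_{il}$. The expected gain given $\xi_{il}$ is $\tau_l$, so $k=1$ and $\mathrm{ATE}_l=\tau_l$. In both cases below, the first model has $\tau=0$. The underlying parameters are chosen so that their empirical distributions converge to products of uniform distributions on the stated boxes.

(a) Let $\alpha_i,\zeta_i\in[0,1]$, $b_l\in[0.1,0.2]^3$ and $\beta_l\in[0.2,0.3]^2$. Put
$$p_{il}=b_{l,0}+b_{l,1}\alpha_i+b_{l,2}\zeta_i,\qquad\theta_{il}=\beta_{l,0}+\beta_{l,1}\alpha_i.$$
The first model has factors $(1,\alpha_i)$. In the second, take $\tau_l=\beta_{l,1}/(b_{l,1}+100b_{l,2})$, which lies in $(0.009,0.03)$. Then
$$\theta_{il}-\tau_lp_{il}=(\beta_{l,0}-\tau_lb_{l,0})+100\tau_lb_{l,2}\,(\alpha_i-\zeta_i/100),$$
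so the factors are $(1,\alpha_i-\zeta_i/100)$. In both models, each $p_b$ has a conditional density given the factors, which gives Assumption 3. Given $b$ and $t$, the vector $V\phi(t)$ is an invertible linear function of $\beta$, which gives Assumption 4.

(b) Let $\alpha_i,\zeta_i\in[0,1]^2$, $b_{l,1},b_{l,2}\in[0.05,0.1]^2$ and $\beta_l\in[0.2,0.3]$. Put
$$p_{il}=0.2+b_{l,1}^\top\alpha_i+b_{l,2}^\top\zeta_i,\qquad\theta_{il}=\beta_l+0.01\,b_{l,1}^\top\alpha_i.$$
The factors are $(1,\alpha_i)$ when $\tau_l=0$, and $(1,\zeta_i)$ when $\tau_l=0.01$. Two independent draws of $b_2$, or of $b_1$, are almost surely linearly independent, and neither vector is ever zero. Assumptions 3 and 5 therefore hold in both models. ∎

## C. Proof of Theorem 2: Matrix Recovery

Write $\Delta=\hat P-P$ and $n_{il}=y_{il}-m_{il}$. The $n_{il}$ are centered and uniformly sub-Gaussian. Taylor's theorem gives
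$$\psi_{il}=\phi(p_{il})+\dot\phi(\hat p_{il})\eta_{il}+\nu_{il},\qquad|\nu_{il}|\le C\,\mathbf 1\{k\ge2\}\,\Delta_{il}^2.\tag{10}$$
For any candidate, the matrix in (3) therefore has entries
$$-R_{il}-(S^{(2)}_{il}-1)D_{il}\phi(p_{il})+S^{(2)}_{il}\big\{n_{il}-u_i'^\top V_l'\dot\phi(\hat p_{il})\eta_{il}-u_i'^\top V_l'\nu_{il}\big\}.$$
Apply (9) to the matrices
$$(S^{(2)}-1)\odot\phi_h(P),\qquad S^{(2)}\odot n,\qquad S^{(2)}\odot\dot\phi_h(\hat P)\odot\eta,\qquad 0\le h\le k.$$
For the last two types, condition on the labels and on fold 1. With the stated probability, all of these matrices have operator norm at most $C\rho_0$.

Entrywise multiplication by $(u_i'^\top v'_{l,h})_{i,l}$ is a sum of $r$ bounded row and column rescalings. It increases the operator norm by at most a constant factor. Consequently, criterion (3) differs from $\|R\|_{\rm op}$ by at most $C\epsilon$, uniformly over candidates.

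At the truth, $R=0$. The minimum is thus at most $C\epsilon$, and Lemma 2(c) gives
$$\|D\|\le C\epsilon\quad\text{at the minimizer.}\tag{11}$$
This implies the error bound. A candidate of rank below $r$ has $\|D\|\ge c$, because the $r$-th singular value of $U\mathbf V$ is at least $c\sqrt{NM}$. Its criterion is therefore at least $c-C\epsilon$. ∎

## D. Proof of Theorem 3: Asymptotic Normality

Fix one rotation. By (11) and Lemma 2(b), we may change the coordinates of the Step 2 estimates so that $\delta u=\hat u-u$ and $\delta V=\hat V-V$ satisfy
$$\|\delta u\|+\|\delta V\|=O_p(\bar\rho).\tag{12}$$
Step 3 is equivariant under this change. The quantities $\hat\omega$, $\hat e$ and $\bar{\hat u}^\top\hat v_{j,1}$ are invariant, and the two imbalance norms change by factors bounded above and below. We keep the original $\hat\Omega$ and work in the new coordinates. Boundedness statements below hold with probability tending to one.

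**The target loading.** By (10), (12), (C1) and the law of large numbers, the coefficient matrix in Step 3 satisfies
$$\frac1N\sum_iS^{(2)}_{ij}\hat z_{ij}(\psi_{ij}\otimes\hat u_i)^\top=H_j+o_p(1).$$
Put $\tilde e_i=n_{ij}-u_i^\top V_j\dot\phi(\hat p_{ij})\eta_{ij}$. Then
$$y_{ij}-\hat u_i^\top V_j\psi_{ij}=\tilde e_i-u_i^\top V_j\nu_{ij}-\delta u_i^\top V_j\psi_{ij}.$$
Conditioning on the labels and fold 1 shows that
$$\frac1N\sum_iS^{(2)}_{ij}\{\phi(\hat p_{ij})\otimes u_i\}\tilde e_i=O_p(N^{-1/2}).$$
By Cauchy–Schwarz, replacing $u_i$ by $\hat u_i$ in this sum costs $O_p(\bar\rho)$, and the other two residual terms also contribute $O_p(\bar\rho)$. Hence $|\delta V_j|=O_p(\bar\rho)$ after Step 3, and (12) still holds.

The matrix inverted in Step 4 equals $H_j+O_p(\rho)$. Thus $\hat u$, $\hat V$ and $\hat\omega$ are uniformly bounded, and
$$\|\hat w-w\|+\|\hat z-z\|+\|\hat w-w\|_j+\|\hat z-z\|_j+\|\hat\omega-\omega\|=O_p(\rho).\tag{13}$$

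**The weights.** Define $\omega_i^*$ and $s_i$ by the formulas for $\hat\omega_i$ and $\hat s_i$, using the true parameters and the same mask $S$. By construction,
$$\frac1N\sum_iS_{ij}\omega_i^*\,u_i\phi(p_{ij})^\top=\bar u\iota^\top,$$
and therefore
$$\frac1N\sum_iu_is_i^\top=\bar uv_{j,1}^\top-\bar u\iota^\top V_j^\top=0.$$
Lemma 3 supplies a bounded matrix $\Omega^*$ that depends only on the labels in column $j$.

Condition on those labels. Outside the group of $j$, the variables $S_{il}-1$ are centered and independent across unit–group pairs. Inserting $S$ into the two equations of Lemma 3 therefore creates errors with root mean square $O_p(\rho_0)$. This includes the boundedly many columns in the group of $j$, which contribute $O(M^{-1/2})$. The bounds leading to (13) also give $\|\hat s-s\|=O_p(\rho)$. Both imbalances at $\Omega^*$ are thus $O_p(\rho)$. Optimality of $\hat\Omega$ yields
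$$\|I^{\rm row}(\hat\Omega)\|+\|I^{\rm col}(\hat\Omega)\|=O_p(\rho),\qquad\|\hat\Omega\|_{\max}=O_p(1).\tag{14}$$

**The conditional bias.** Let $\mathcal F$ be generated by the labels and the data in folds 1 and 2. All estimated factors, propensities and weights are $\mathcal F$-measurable. For a cell in fold 3, (2) and (10) give
$$\mathbb E[\hat e_{il}\mid\mathcal F]=-\hat w_{il}^\top\delta u_i-\hat z_{il}^\top\operatorname{vec}\delta V_l+\varrho_{il},$$
where
$$|\varrho_{il}|\le C\big\{(|\delta u_i|+|\delta V_l|)|\Delta_{il}|+|\delta u_i||\delta V_l|+|\nu_{il}|\big\}.$$
The average of this bound is $O_p(\rho\bar\rho)$, both over all cells and over column $j$. The plug-in error is
$$\bar{\hat u}^\top\hat v_{j,1}-\mathrm{ATE}_j=\frac1N\sum_i\delta u_i^\top\hat v_{j,1}+(\iota\otimes\bar{\hat u})^\top\operatorname{vec}\delta V_j+O_p(\bar\rho^2).$$
Its second term cancels in (4), because $N^{-1}\sum_iS_{ij}\hat\omega_i\hat z_{ij}=\iota\otimes\bar{\hat u}$. Collecting the remaining terms, the conditional bias of (4) is
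$$\langle\delta u,I^{\rm row}(\hat\Omega)\rangle-\langle\operatorname{vec}\delta V,I^{\rm col}(\hat\Omega)\rangle+O_p(\rho\bar\rho).$$
By (12) and (14), this is $O_p(\rho\bar\rho)$.

**The noise.** On fold 3,
$$\hat e_{il}-\mathbb E[\hat e_{il}\mid\mathcal F]=n_{il}-\hat u_i^\top\hat V_l\dot\phi(\hat p_{il})\eta_{il}.$$
By Assumption 1 and (14), the last sum in (4) has conditional standard deviation $O_p((NM)^{-1/2})$. The centered part of the middle sum differs from $N^{-1}\sum_iS_{ij}\omega_ie_{ij}$ by an average of $n_{ij}$ and $\eta_{ij}$ over fold 3. Its coefficients are $\mathcal F$-measurable and have root mean square $O_p(\rho)$, so this difference is $O_p(\rho N^{-1/2})$.

Both errors are $O_p(\rho\bar\rho)$. The three masks average to one, so averaging over rotations proves (5).

**The limit and the variance.** The $\omega_i$ are bounded, and the $e_{ij}$ are independent, centered and uniformly sub-Gaussian. Under (C3), Lyapunov's theorem applies to the leading term of (5). Under (C2), the remainder is negligible.

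Next, $|\hat e_{ij}-e_{ij}|\le C(|\delta u_i|+|\delta V_j|+|\Delta_{ij}|)$. Together with (13), boundedness of the weights, and bounded fourth moments of $e_{ij}$, this gives
$$\frac1N\sum_i(\hat\omega_i\hat e_{ij}-\omega_ie_{ij})^2=o_p(1).$$
Hence $\hat\sigma_j^2=N^{-1}\sum_i\omega_i^2e_{ij}^2+o_p(1)=\sigma_j^2+o_p(1)$. Slutsky's theorem completes the proof. ∎

## E. Proof of Theorem 4: Nonparametric Effects

**The fitted means are consistent.** Now $m_{il}=\mathbb E[y_{il}]=F_l(u_i,p_{il})$, and again $n=Y-m$. For a candidate, put $m'_{il}=F_l'(u_i',p_{il})$, and let $\hat m$ correspond to the minimizer. The Lipschitz bound and optimality give $\|Y-\hat m\|\le\|n\|+2B\|\hat P-P\|$. Thus
$$\|\hat m-m\|^2\le4\sup_{m'}|\langle n,m'\rangle|+o_p(1).$$
For each $\kappa>0$, the matrices $m'$ have a $\kappa$-net in $\|\cdot\|_{\max}$ with at most $C_\kappa^{N+M}$ elements. Each $\langle n,m'\rangle$ has sub-Gaussian norm $O((NM)^{-1/2})$. By a union bound, the supremum is at most $O_p(\rho_0)+\kappa\|n\|$. Therefore $\|\hat m-m\|=o_p(1)$.

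Since gradients in $\mathcal C$ are Lipschitz, we may evaluate the fitted derivatives at $p_{il}$. It now suffices to show that any deterministic subsequence of candidates with $\|m'-m\|\to0$ has marginal effects that converge in mean square to the true ones.

Pass to the limit, using compactness of $\mathcal C$. We obtain independent draws $(L,u')$ and $(p,F,F')$, with supports $\Sigma$ and $\Gamma$, such that
$$\Xi(L,u'):=F(u,p(L))-F'(u',p(L))=0$$
almost surely. By continuity, this holds on all of $\Sigma\times\Gamma$. We must show that
$$\chi:=\partial_tF(u,p(L))-\partial_tF'(u',p(L))$$
vanishes almost surely.

**A dimension bound.** For $\sigma\in\Sigma$, let $\mathcal T_\sigma\subset\mathbb R^{2d+q}$ be the intersection of the kernels of the differentials $\mathrm d\Xi(\sigma)$ over all elements of $\Gamma$. We claim that $\dim\mathcal T_\sigma\ge d+q$ almost surely.

If the inequality fails at $\sigma$, then $d+1$ of these differentials are linearly independent. By the implicit function theorem, $\Sigma$ lies near $\sigma$ in a $C^1$ manifold of dimension $d+q-1$. The projection of that manifold onto the $L$ coordinates is Lebesgue null. Countably many such neighborhoods cover the points at which the inequality fails. Since $L$ has a density, the claim follows.

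**Identification of the derivative.** Fix $\sigma=(L,u')$ at which the dimension bound and the theorem's conditions hold. The space
$$\mathcal K=\{h=(h_u,h_\zeta):(h,0)\in\mathcal T_\sigma\}$$
has dimension at least $q$. For $h\in\mathcal K$ and every element of $\Gamma$,
$$w^\top h_u+\chi\,g^\top h=0.\tag{15}$$
If $\mathcal K$ contains a nonzero $h$ with $h_u=0$, then $\chi\,g_\zeta^\top h_\zeta=0$, and so $\chi=0$ almost surely. Under (ii), such an $h$ exists by counting dimensions.

Under (i), suppose that no such $h$ exists. Then there are $h,\tilde h\in\mathcal K$ with $h_u$ and $\tilde h_u$ linearly independent. Eliminating $\chi$ from (15) gives
$$w^\top\big\{(g^\top\tilde h)h_u-(g^\top h)\tilde h_u\big\}=0.$$
The vector in braces is a function of $g$, so nonsingularity of $\mathbb E[ww^\top\mid g]$ makes it zero almost surely. Hence $g^\top h=0$ almost surely. Equation (15) then gives $w^\top h_u=0$ almost surely, contradicting (i). ∎

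## F. Proof of Proposition 2: The Propensity Estimate

A minus subscript indicates that the columns in the group of $j$ are set to zero. Put $Z=\tilde A-P$. By (9), $\|Z_-\|_{\rm op}=O_p(\rho_0)$.

Let $P_K$ be a best rank-$K$ approximation of $P_-$, with error $\epsilon_K=\|P_--P_K\|$. In case (a), $\epsilon_K=0$. In case (b), $\epsilon_K\to0$ by the partition of $\mathcal X$ used in Lemma 2(c). Since $\Pi\tilde A_-$ is a best rank-$K$ approximation of $\tilde A_-$,
$$\|\Pi\tilde A_--P_K\|^2\le2\langle\tilde A_--P_K,\ \Pi\tilde A_--P_K\rangle\le2\big(\sqrt{2K}\|Z_-\|_{\rm op}+\epsilon_K\big)\|\Pi\tilde A_--P_K\|.$$
Thus $E:=\|\Pi\tilde A_--P_-\|=O_p(\sqrt K\rho_0+\epsilon_K)$. Clipping cannot increase the error, and the omitted columns add $O(M^{-1/2})$ after clipping. This proves the claims about $\|\hat P-P\|$.

For column $j$, note that $\|(I-\Pi)P_-\|\le E$. Also, $\Pi$ is independent of $Z_{\cdot j}$, so $\mathbb E|\Pi Z_{\cdot j}|^2\le CK$. If $P_{\cdot j}$ is entrywise within $\kappa$ of $P_-\gamma$ for a vector $\gamma$, it follows that
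$$\|\hat P-P\|_j\le\kappa+\sqrt M\,|\gamma|\,E+O_p\big(\sqrt{K/N}\big).$$

In case (a), take $\gamma_l=b_l^\top(\sum_{l'}b_{l'}b_{l'}^\top)^{-1}b_j$, with $l,l'$ outside the group of $j$. Then $\kappa=0$ and $\sqrt M|\gamma|\le C$.

In case (b), fix $\kappa>0$ and let $\gamma$ average the columns outside that group whose $b_l$ lie in a sufficiently small open ball around $b_j$. These columns form a nonvanishing fraction of all columns, so $\sqrt M|\gamma|\le C_\kappa$. Since $\kappa$ is arbitrary, $\|\hat P-P\|_j=o_p(1)$. Any $o_p(1)$ sequence is $O_p(\rho)$ for all sufficiently slow $\rho\to0$. ∎
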